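# The Second Welfare Theorem in Nonconvex Economies: A Proof by Equal Sharing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Cornet's second welfare theorem for economies with finitely many goods and agents, under his nonsatiation and desirability assumptions. A small deficit is repeatedly shared equally among the agents, each of whom moves to a nearest acceptable plan. The price is read off the first round in which the deficit barely shrinks. The proof uses no derivative, penalty function, variational principle, separation theorem or calculus of normal cones.

## 1. INTRODUCTION

This note derives the main theorem of Cornet [4, Theorem 3.1] directly from the definition of the normal cone. For convex economies, Arrow [1] and Debreu [5] obtained supporting prices from a separating hyperplane. Guesnerie [7] dropped convexity and asked only that each agent's first order conditions hold at a common nonzero price. Cornet expressed these conditions through Clarke's normal cone. He showed that such a price exists when the consumers are nonsatiated and one agent's set satisfies a desirability condition. His proof rests on Clarke's multiplier rule. Later treatments use subdifferential calculus, nonconvex separation or the extremal principle [8], [9], [10], [13].

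The proof given here has three ingredients: nearest points of closed sets exist, a geometric series converges, and vectors in the unit ball whose mean has length one are all equal. The theorem is not new, nor is the idea of obtaining normals from iterated projections, which we take from Lewis, Luke and Malick [12]. The simplification comes from one observation. When a deficit is shared equally, the next share is the mean of the agents' residuals, and no residual is longer than the current share. So either the share shrinks appreciably, or the residuals, which are perpendicular to the agents' sets, nearly coincide.

Section 2 recalls the model. Section 3 states the results and compares the proof with earlier ones. Section 4 contains the proofs. The main theorem needs only Lemma 4.1 and the short argument that follows it, and neither cites any other work.

## 2. THE MODEL

There are $\ell$ goods, $m\ge1$ consumers and $n$ firms. Consumer $i$ has a consumption set $X_i\subset\mathbb R^\ell$ and, at each $x\in\prod_h X_h$, a set $P_i(x)\subset X_i$ of preferred bundles. Firm $j$ has a production set $Y_j\subset\mathbb R^\ell$. The total endowment is $\omega\in\mathbb R^\ell$. None of these sets is assumed closed or convex.

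An allocation $((x_i^*),(y_j^*))\in\prod_iX_i\times\prod_jY_j$ is *feasible* if $\sum_i x_i^*-\sum_j y_j^*=\omega$. We write $P_i^*=P_i(x_1^*,\dots,x_m^*)$.

**DEFINITION 2.1** A feasible allocation is a *weak Pareto optimum* if
$$\omega\notin\sum_iP_i^*-\sum_jY_j .$$
It is a *Pareto optimum* if, for every $i$,
$$\omega\notin P_i^*+\sum_{h\ne i}\operatorname{cl}P_h^*-\sum_jY_j .$$

Norms are Euclidean, and $B(x,\varepsilon)$ is the open ball. A nonzero vector $v$ is *perpendicular* to $C\subset\mathbb R^\ell$ at $x\in\operatorname{cl}C$ if no point of $\operatorname{cl}C$ is nearer to $x+v$ than $x$ is. Put
$$U_C(x)=\Big\{\lim_q \frac{v^q}{\|v^q\|}\ :\ v^q\text{ is perpendicular to }C\text{ at }x^q\in\operatorname{cl}C,\ \ x^q\to x,\ \ v^q\to0\Big\}.$$
As in [4], *Clarke's normal cone* $N_C(x)$ is the smallest closed convex cone containing $0$ and $U_C(x)$. The set $U_C(x)$ is unchanged if $C$ is replaced by its closure, or if $C$ and $x$ are translated together. Also $U_{-C}(-x)=-U_C(x)$.

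**DEFINITION 2.2** A feasible allocation with $x_i^*\in\operatorname{cl}P_i^*$ for all $i$ is a *price quasi-equilibrium* if some $p^*\neq0$ satisfies $-p^*\in N_{P_i^*}(x_i^*)$ for all $i$ and $p^*\in N_{Y_j}(y_j^*)$ for all $j$.

**REMARK 2.1** Definition 2.1 is the form in which optimality is used in [4, proof of Lemma 4.1]. The verbal definition there excludes only *other feasible* dominating allocations. The two agree under the usual conventions $x_i^*\notin P_i^*$ and $\operatorname{cl}P_i^*\subset X_i$, and the theorem needs some such reading. To see this, take one good, $\omega=0$ and no production. Let there be either one consumer with $X_1=P_1^*=\mathbb R$, or two with $X_1=\mathbb Q$, $X_2=\sqrt2\,\mathbb Q$ and $P_i^*=X_i\setminus\{0\}$. Zero is then the only feasible allocation and $\operatorname{cl}P_1^*=\mathbb R$ satisfies (D) below, yet its normal cone is $\{0\}$.

## 3. STATEMENT OF THE RESULTS

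Cornet's desirability condition on a set $C$ at $c^*\in\operatorname{cl}C$ asks for $e\in\mathbb R^\ell$ and $\varepsilon>0$ such that
$$te+\big(\operatorname{cl}C\cap B(c^*,\varepsilon)\big)\subset\operatorname{int}C\qquad\text{for all }t\in(0,\varepsilon).\tag{D}$$

**THEOREM 3.1** (Cornet) *Let $((x_i^*),(y_j^*))$ be a weak Pareto optimum (resp. a Pareto optimum, with $m>1$) such that $x_i^*\in\operatorname{cl}P_i^*$ for all $i$. Suppose that (D) holds for some $P_i^*$ (resp. $\operatorname{cl}P_i^*$) at $x_i^*$, or for some $-Y_j$ at $-y_j^*$. Then there is a unit vector $p^*$ with*
$$-p^*\in U_{P_i^*}(x_i^*)\ \text{ for all }i,\qquad p^*\in U_{Y_j}(y_j^*)\ \text{ for all }j.\tag{S}$$
*In particular, the allocation is a price quasi-equilibrium.*

No convex hull is taken in (S), so it also gives the refinement in [4, Remark 4.1]. Conclusions of this sharper kind are known from Khan [10] and Mordukhovich [13].

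The same argument gives Cornet's Theorem 3.4 and his Lemma 4.1, which we state together. Let (W.D.) denote condition (D) with $C$ in place of $\operatorname{int}C$.

**THEOREM 3.2** (Cornet) *Let $((x_i^*),(y_j^*))$ be a weak Pareto optimum (resp. a Pareto optimum) such that $x_i^*\in\operatorname{cl}P_i^*$ for all $i$. Some unit vector $p^*$ satisfies (S) in each of the following cases.*

*(i) Each $Y_j$ is closed or convex, and $P_i^*$ satisfies (W.D.) at $x_i^*$ for every $i$ (resp. for some $i$).*

*(ii) There are $e\in\mathbb R^\ell$, $\varepsilon>0$ and $i_0$ such that, for all $t\in(0,\varepsilon)$, the set*
$$te+\sum_i\big(\operatorname{cl}P_i^*\cap B(x_i^*,\varepsilon)\big)-\sum_j\big(\operatorname{cl}Y_j\cap B(y_j^*,\varepsilon)\big)$$
*lies in $\sum_iP_i^*-\sum_jY_j$ (resp. in $P_{i_0}^*+\sum_{i\ne i_0}\operatorname{cl}P_i^*-\sum_jY_j$). In this case one can also require $p^*\cdot e\ge0$.*

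The free disposal theorem [4, Theorem 3.3] follows from Theorem 3.1 as in [4], by adjoining a firm with production set $-\mathbb R^\ell_+$.

We now compare the proof with earlier ones. Its core, Lemma 4.1 below, is a known statement. It is the finite dimensional extremal principle of Kruger and Mordukhovich [11] written for sums of sets, a form studied by Borwein and Jofré [2] and by Jofré and Rivera [9]. We know of three earlier routes to a common normal.

1. *Nonsmooth calculus.* Cornet uses the multiplier rule [3, 6.1.1], which depends on Ekeland's principle and on generalized gradients. He also needs the normal cone to a product and the description of Clarke's cone by perpendiculars. The treatments in [2], [8], [9] likewise use subdifferential calculus.

2. *Penalization.* Mordukhovich [13], [14, Chapter 8] applies the extremal principle to two sets in a product of commodity spaces, and then decodes their normals into prices. In finite dimension that principle has an elementary proof [14, Theorem 2.8]. One minimizes a penalized function of distances, takes nearest points, differentiates a second, smooth function at the minimizer, and passes to the limit. We keep the nearest points and the limit. A geometric series takes the place of both auxiliary problems and the differentiation, and there is nothing to decode.

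3. *Convergence of projections.* Lewis, Luke and Malick [12, Remark 7.4] deduce the extremal principle from the linear convergence of averaged projections. This is the work closest to ours. Indeed, a round of equal sharing is a step of alternating projections between the product of the agents' sets and an affine space. Their argument works in a product space, bounds the angle between two normal cones, and converts that bound into a contraction rate using a regularity property of one of the sets [12, Theorems 5.1, 5.15, 7.3]. Here the three immediate relations (1) below replace that analysis, and they give the price without passing through an intersection problem.

The geometric series is used as in classical open mapping arguments, such as that of Graves [6]. The works above also obtain infinite dimensional results or rates of convergence, which we do not address.

## 4. PROOFS

**LEMMA 4.1** *Let $C_1,\dots,C_r\subset\mathbb R^\ell$ have $0$ in their closures, and let $\varepsilon>0$. If there are arbitrarily short vectors outside*
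$$K=\sum_k\big(\operatorname{cl}C_k\cap B(0,\varepsilon)\big),$$
*then the sets $U_{C_k}(0)$ have a common element.*

**PROOF.** Fix $0<\delta<\min\{1,\varepsilon/2\}$ and choose $w\notin K$ with $\|w\|\le\delta^2$. Given points $z_k\in\operatorname{cl}C_k$, call $s=\frac1r\big(w-\sum_kz_k\big)$ the *share*. A *round* replaces each $z_k$ by a point $z_k'$ of $\operatorname{cl}C_k$ nearest to $z_k+s$, leaving the *residual* $v_k=z_k+s-z_k'$. Let $s'$ be the new share. Since $z_k$ was a candidate for $z_k'$, we have
$$\|v_k\|\le\|s\|,\qquad \|z_k'-z_k\|\le2\|s\|,\qquad s'=\frac1r\sum_kv_k.\tag{1}$$

Start from $z_1=\dots=z_r=0$, and stop after the first round in which $\|s'\|>(1-\delta)\|s\|$. Round $q=0,1,\dots$, if it takes place, begins with $\|s\|\le\delta^2(1-\delta)^q$. Hence each $z_k$ travels a total distance of at most $2\delta<\varepsilon$. If the rounds never stopped, each $z_k$ would converge in $\operatorname{cl}C_k\cap B(0,\varepsilon)$ and $s$ would tend to $0$, giving $w\in K$.

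So there is a last round, and in it $s\ne0$ because $w\notin K$. With $u_k=v_k/\|s\|$, that round satisfies
$$\|u_k\|\le1,\qquad\Big\|\frac1r\sum_ku_k\Big\|>1-\delta,\qquad\|z_k'\|\le2\delta,\qquad\|v_k\|\le\delta^2 .$$

Let $\delta\to0$ along a sequence on which each $u_k$ converges, say to $a_k$, and let $a$ be the mean of the $a_k$. Then $\|a_k\|\le1\le\|a\|$, so
$$\sum_k\|a_k-a\|^2=\sum_k\|a_k\|^2-r\|a\|^2\le0 .$$
Thus every $a_k$ equals $a$, and $\|a\|=1$. In particular $v_k$ is eventually nonzero, hence perpendicular to $C_k$ at $z_k'$. Since $z_k'\to0$, $v_k\to0$ and $v_k/\|v_k\|=u_k/\|u_k\|\to a$, we get $a\in U_{C_k}(0)$ for every $k$. ∎

**PROOF OF THEOREM 3.1.** Put $r=m+n$, $C_i=P_i^*-x_i^*$ and $C_{m+j}=y_j^*-Y_j$. Each of these sets has $0$ in its closure, and feasibility and optimality give
$$0\notin C_1+\dots+C_r.\tag{2}$$
In the Pareto case, if (D) is assumed for $\operatorname{cl}P_i^*$, replace that one set $C_i$ by its closure. Relation (2) still holds, because $m>1$ leaves another consumer whose set is unchanged. In all cases some $C_h$ now satisfies (D) at $0$, with data $e$ and $\varepsilon$.

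We claim that $-te\notin K$ for $t\in(0,\varepsilon)$. Otherwise $-te=\sum_kz_k$ with $z_k\in\operatorname{cl}C_k\cap B(0,\varepsilon)$, and
$$-\sum_{k\ne h}z_k=te+z_h\in\operatorname{int}C_h .$$
The left side stays in $C_h$ when each $z_k$, $k\neq h$, is replaced by a close enough point of $C_k$. This contradicts (2).

Lemma 4.1 now gives a vector $a$ lying in every $U_{C_k}(0)$, and $p^*=-a$ satisfies (S). ∎

**PROOF OF THEOREM 3.2.** Again let $C_i=P_i^*-x_i^*$ and $C_{m+j}=y_j^*-Y_j$. For (S) it suffices to find $e$ and $\varepsilon$ such that $-te\notin K$ for all $t\in(0,\varepsilon)$. We check this along the lines of [4].

(i) A closed set satisfies (W.D.) with $e=0$. A convex set $C$ with $0\in\operatorname{cl}C$ also satisfies it at $0$. Indeed, its relative interior $\operatorname{ri}C$ is nonempty, and $(1-t)z+tx\in\operatorname{ri}C$ whenever $z\in\operatorname{cl}C$, $x\in\operatorname{ri}C$ and $0<t\le1$ [15, Theorems 6.1 and 6.2]. Take $e\in\operatorname{ri}C$. The affine hull of $C$ is a linear subspace, so $z+e\in\operatorname{ri}C$ for all short enough $z\in\operatorname{cl}C$. For these $z$ we get $z+te=(1-t)z+t(z+e)\in C$.

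In the Pareto case, keep one consumer's set that satisfies (W.D.) and replace the other consumers' sets by their closures. In both cases (2) holds, and each $C_k$ satisfies (W.D.) at $0$ with some $e_k$ and a common $\varepsilon$. Put $e=\sum_ke_k$. If $-te=\sum_kz_k$ with $z_k\in\operatorname{cl}C_k\cap B(0,\varepsilon)$, then $0=\sum_k(z_k+te_k)\in\sum_kC_k$, contrary to (2).

(ii) The displayed set is $\omega+te+K$. By optimality it does not contain $\omega$, so $-te\notin K$. In particular $e\ne0$.

To obtain the sign, adjoin the segment $C_0=\{\tau e:0\le\tau\le\varepsilon/2\}$. Since $-te\notin C_0+K$ for $0<t<\varepsilon/2$, Lemma 4.1 applies to $C_0,\dots,C_r$ and gives a common vector $a$. Every perpendicular $v$ to $C_0$ at a point near $0$ has $v\cdot e\le0$. Hence $p^*=-a$ satisfies both (S) and $p^*\cdot e\ge0$. ∎

**REMARK 4.1** The inequality in (ii), which is also what the proof in [4] yields, cannot be made strict. Take two goods, one consumer, no production, $x_1^*=\omega=0$ and $P_1^*=\{(\xi,\eta):\xi<\eta^3\}$. Then (ii) holds with $e=(0,1)$, but the only unit price satisfying Definition 2.2 is $(-1,0)$.

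## REFERENCES

[1] Arrow, K. J., "An Extension of the Basic Theorems of Classical Welfare Economics," *Proceedings of the Second Berkeley Symposium*, University of California Press (1951).

[2] Borwein, J. M. and A. Jofré, "A Nonconvex Separation Property in Banach Spaces," *Mathematical Methods of Operations Research*, 48 (1998), 169–179.

[3] Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[4] Cornet, B., "The Second Welfare Theorem in Nonconvex Economies," EUI Working Paper No. 87/265, European University Institute, Florence.

[5] Debreu, G., "The Coefficient of Resource Utilization," *Econometrica*, 19 (1951), 273–292.

[6] Graves, L. M., "Some Mapping Theorems," *Duke Mathematical Journal*, 17 (1950), 111–114.

[7] Guesnerie, R., "Pareto Optimality in Non-Convex Economies," *Econometrica*, 43 (1975), 1–29.

[8] Ioffe, A. D., "Variational Analysis and Mathematical Economics 1: Subdifferential Calculus and the Second Theorem of Welfare Economics," *Advances in Mathematical Economics*, 12 (2009), 71–95.

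[9] Jofré, A. and J. Rivera Cayupi, "A Nonconvex Separation Property and Some Applications," *Mathematical Programming*, 108 (2006), 37–51.

[10] Khan, M. A., "The Mordukhovich Normal Cone and the Foundations of Welfare Economics," *Journal of Public Economic Theory*, 1 (1999), 309–338.

[11] Kruger, A. Y. and B. S. Mordukhovich, "Extremal Points and the Euler Equation in Nonsmooth Optimization Problems," *Doklady Akademii Nauk BSSR*, 24 (1980), 684–687.

[12] Lewis, A. S., D. R. Luke and J. Malick, "Local Linear Convergence for Alternating and Averaged Nonconvex Projections," *Foundations of Computational Mathematics*, 9 (2009), 485–513. Statement numbers refer to arXiv:0709.0109.

[13] Mordukhovich, B. S., "An Abstract Extremal Principle with Applications to Welfare Economics," *Journal of Mathematical Analysis and Applications*, 251 (2000), 187–216.

[14] Mordukhovich, B. S., *Variational Analysis and Generalized Differentiation*, Volumes I and II, Springer, Berlin (2006).

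[15] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton (1970).
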